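Claude

*Autonomous unpublished manuscript*

UDC 519.8

MATHEMATICS

# ON THE FOURTH DIRECTIONAL DERIVATIVE OF A MAXIMUM OVER A POLYTOPE

**Abstract.** Demyanov obtained a second directional derivative of a maximum function when the Hessian is negative on the critical cone. We ask how many derivatives this condition really provides. For a $C^5$ function maximized over a polytope it provides four, and a fifth may fail to exist. The remainder of the fourth-order expansion is $O(\alpha^{9/2})$ in every dimension, and this exponent is sharp. For $C^\infty$ data we determine which cones and Hessians allow the expansion to break off, and which fractional power can appear first.

**§ 1.** Let $\Omega\subset E_m$ be a nonempty convex polytope, let $X,g\in E_n$ be fixed, and let $f$ be of class $C^5$ near $\{X\}\times\Omega$. Set

$$\varphi(X)=\max_{Y\in\Omega}f(X,Y).$$

We keep the notation of $^{(1)}$. The maximum is attained on the set $R(X)$. The largest value $c_1$ of $(\partial f(X,Y)/\partial X,g)$ on $R(X)$ is attained on $R_2(X,g)$. The cone generated by $\Omega-Y$ is $M(Y)$, and

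$$Q(X,Y)=\{V\in M(Y)\mid(\partial f(X,Y)/\partial Y,V)=0\},\qquad A(X,Y)=\partial^2f(X,Y)/\partial Y^2 .$$

We assume Demyanov's condition, though only on $R_2(X,g)$:

$$(A(X,Y)V,V)<0\quad\text{for }Y\in R_2(X,g),\ \ V\in Q(X,Y),\ \ V\ne0.\tag{1}$$

Say that $\varphi$ has $k$ derivatives in the direction $g$ if $\varphi(X+\alpha g)$ differs from a polynomial in $\alpha$ by $o(\alpha^k)$ as $\alpha\to0+$. The first derivative is $c_1$ $^{(1,2)}$, and Theorem 7 of $^{(1)}$ gives the second. How many derivatives does (1) guarantee?

Higher derivatives of optimal values were taken up in $^{(3)}$. Strict complementarity, or definiteness of $A$ on the whole linear hull of $Q$, reduces their study to the implicit function theorem $^{(4,5)}$. Without such assumptions, the general expansions known to us end with $o(\alpha^2)$ $^{(6-8)}$. The difficulty is that under (1) the auxiliary quadratic problem need not be concave and may have a continuum of solutions.

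We continue the chain $R,R_2$ by two more links. Let $p_j(Y,V)$ be the coefficient of $\alpha^j$ in the Taylor expansion of $f(X+\alpha g,Y+\alpha V)$. It is a polynomial of degree at most $j$ in $V$, and $\nabla$ will denote its gradient in $V$. We shall see that $R_2(X,g)$ is finite. Hence, by (1), the maximum

$$c_2=\max\{p_2(Y,V)\mid Y\in R_2(X,g),\ V\in Q(X,Y)\}\tag{2}$$

is attained on a compact set $R_3$ of pairs $(Y,V)$. The number $2c_2$ is the second derivative found in $^{(1)}$. Let $R_4$ be the set of pairs attaining

$$c_3=\max_{(Y,V)\in R_3}p_3(Y,V).\tag{3}$$

Finally, put

$$c_4=\sup\left\{p_4(Y,V)+(\nabla p_3(Y,V),W)+\tfrac12(A(X,Y)W,W)\right\}.\tag{4}$$

Here $(Y,V)\in R_4$, and $W$ runs through the vectors such that $(\nabla p_2(Y,V),W)=0$ and $V+tW\in Q(X,Y)$ for small $t>0$.

**Theorem 1.** *Let $\Omega$ be a polytope, let $f\in C^5$, and let (1) hold. Then the supremum (4) is attained, and as $\alpha\to0+$*

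$$\varphi(X+\alpha g)=\varphi(X)+c_1\alpha+c_2\alpha^2+c_3\alpha^3+c_4\alpha^4+O(\alpha^{9/2}).\tag{5}$$

*Every point of $R(X+\alpha g)$ is within $O(\alpha^{3/2})$ of the set $\{Y+\alpha V\mid(Y,V)\in R_4\}$.*

The constants in these estimates depend on the data. Neither exponent can be increased. Indeed, take $\Omega=[0,1]^2$, the point $X=0\in E_1$, $g=1$, and

$$f(X,Y)=2X(y_1+y_2)-(y_1+y_2)^2+3X^3y_1-y_1^3.\tag{6}$$

Then $R(0)=\{0\}$, $Q$ is the nonnegative quadrant, and $(AV,V)=-2(v_1+v_2)^2$, so (1) holds. For $0\le\alpha\le1$ the maximum point is $(\alpha^{3/2},\alpha-\alpha^{3/2})$, and

$$\varphi(\alpha)=\alpha^2+2\alpha^{9/2}.$$

Thus the answer to our question is four.

Theorem 1 is proved in §§ 2 and 3, where it is also carried over to nonlinear constraints with independent gradients. In § 4 we describe what happens beyond the fourth order.

**Remark 1.** In $^{(1)}$ the set $\Omega$ is an arbitrary compact set. For curved sets, however, (2) needs a well-known curvature correction $^{(8)}$. For $f=Xy_1+y_2-y_1^2/2$ on the unit disc, (2) gives $1/2$, whereas $\varphi(\alpha)=1+\alpha^2/4+o(\alpha^2)$. This is why we begin with polytopes.

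**§ 2.** Below, $C$ and $\gamma$ denote various positive constants. Two facts will be used repeatedly.

The first is Hoffman's bound $^{(9)}$. The distance from a point to the solution set of a consistent system of linear equations and inequalities is at most $C$ times the norm of the residual, where $C$ depends only on the matrix of the system.

The second we call the *face principle*. Let functions $F_k$ converge to $F$ in $C^2$, and let $y_k\to z$ be maximum points of $F_k$ on a polytope. Along a subsequence, all $y_k$ lie in the relative interior of one face $\Phi$, possibly the whole polytope. Then the restriction of $F$ to the affine hull of $\Phi$ has zero gradient and negative semidefinite Hessian at $z$. This follows by passing to the limit in the necessary conditions at $y_k$, and it holds even if $z$ is on the boundary of $\Phi$. For minima the sign is reversed.

**Lemma 1.** *Let a polynomial $p$ of degree at most three be nonnegative on a polytope $P$, and let its set of zeros $S\subset P$ be nonempty. Then $\operatorname{dist}(x,S)^3\le Cp(x)$ for all $x\in P$.*

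**Proof.** We use induction on $\dim P$, the case of a point being trivial. If the assertion fails, there are $x_k\in P$ with $\delta_k=p(x_k)^{1/3}>0$ and $\operatorname{dist}(x_k,S)/\delta_k\to\infty$. In particular, $\delta_k\to0$.

Let $y_k$ minimize $p(y)+\|y-x_k\|^3$ on $P$. Then

$$p(y_k)\le\delta_k^3,\qquad\|y_k-x_k\|\le\delta_k .$$

For a contradiction it suffices to show that $\operatorname{dist}(y_k,S)=O(\delta_k)$ along a subsequence.

We may assume that $y_k\to z\in S$ and that all $y_k$ lie in the relative interior of a face $\Phi$. Let $E$ be the subspace parallel to $\Phi$. The gradient of $p$ along $E$ at $y_k$ is $O(\delta_k^2)$. By the face principle,

$$p(z+u)=q(u)+c(u),\qquad u\in E,$$

where $q$ is a nonnegative quadratic form and $c$ is a cubic form. Put $u_k=y_k-z$. Near the origin $\Phi-z$ coincides with a cone, so $z+2u_k\in\Phi$ for large $k$. Hence

$$0\le p(z+2u_k)=8p(y_k)-4q(u_k),\qquad\text{and so}\qquad q(u_k)\le2\delta_k^3 .$$

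Suppose first that $q\not\equiv0$. The polytope $\Phi'=\Phi\cap(z+\ker q)$ contains $z$ and has smaller dimension than $P$. Hoffman's bound gives $y_k'\in\Phi'$ with $\|y_k'-y_k\|=O(\delta_k^{3/2})$. By Taylor's formula,

$$p(y_k')\le p(y_k)+O(\delta_k^2\,\delta_k^{3/2})+O(\delta_k^3)=O(\delta_k^3).$$

The induction hypothesis for $\Phi'$ yields $\operatorname{dist}(y_k',S)=O(\delta_k)$, and the same then holds for $y_k$.

Suppose now that $q\equiv0$. We may assume $u_k\ne0$. The ray from $z$ through $y_k$ leaves $\Phi$ at a point $b_k=z+\lambda_ku_k$, $\lambda_k\ge1$, lying in a proper face of $\Phi$. On each proper face we have $\operatorname{dist}(\cdot,S\cap\Phi)^3\le Cp$. This holds by induction if the face contains a zero of $p$, and by compactness otherwise.

Since $p(z+u)=c(u)$ is homogeneous, the contraction with centre $z$ and ratio $1/\lambda_k$ maps $S\cap\Phi$ into itself. Therefore

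$$\operatorname{dist}(y_k,S)^3\le C\lambda_k^{-3}p(b_k)=Cp(y_k)\le C\delta_k^3 .$$

The lemma is proved.

**Remark 2.** For quadratic polynomials the corresponding bound, with exponent two, is contained in the work of Luo and Sturm $^{(10)}$. Adding a cubic penalty to obtain approximate second-order conditions is a familiar device $^{(11)}$. Other properties separating cubics from quartics are found in $^{(12)}$. For quartics no exponent serves in all dimensions (cf. $^{(13)}$): the polynomial $x_m^4+\sum_{i<m}(x_{i+1}-x_i^2)^2$ vanishes only at the origin, and equals $t^{2^{m+1}}$ on the curve $x_i=t^{2^{i-1}}$.

Now let $P$ be a polytope, and let $p_2,p_3,p_4$ be polynomials with $\deg p_j\le j$. Consider

$$F(\alpha,V)=p_2(V)+\alpha p_3(V)+\alpha^2p_4(V)+O(\alpha^3),\qquad v(\alpha)=\max_{V\in P}F(\alpha,V),$$

where the remainder is $O(\alpha^3)$ together with its first two derivatives in $V$.

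For the rest of this section, $A$ is the Hessian of $p_2$, $c_2=\max_Pp_2$, and $c_3$ is the largest value of $p_3$ at the maximum points of $p_2$. Put

$$S=\{Z\in P\mid p_2(Z)=c_2,\ p_3(Z)=c_3\},$$

$$J(Z,W)=p_4(Z)+(\nabla p_3(Z),W)+\tfrac12(AW,W).$$

Call a pair $(Z,W)$ *admissible* if $Z\in S$, $(\nabla p_2(Z),W)=0$, and $Z+tW\in P$ for small $t>0$.

**Lemma 2.** *The function $J$ attains a largest value $c_4$ on the admissible pairs, and*

$$v(\alpha)=c_2+c_3\alpha+c_4\alpha^2+O(\alpha^{5/2}).$$

*The maximum points of $F(\alpha,\cdot)$ on $P$ are within $O(\alpha^{1/2})$ of $S$.*

**Proof.** For each fixed admissible pair,

$$v(\alpha)\ge F(\alpha,Z+\alpha W)=c_2+c_3\alpha+J(Z,W)\alpha^2+O(\alpha^3).\tag{7}$$

Take any sequence $\alpha=\alpha_k\to0+$ and any maximum points $V=V_k$. We omit the index $k$. It is enough to prove the two estimates along some subsequence of every such sequence. We may therefore assume that $V\to Z^*$ and that $V$ stays in the relative interior of a face $\Phi$, with parallel subspace $E$. From (7) with $W=0$ and from $p_2(V)\le c_2$ it follows that $Z^*\in S$.

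By the face principle there is a linear map $B$ on $E$ such that $\frac12(Aw,w)=-\|Bw\|^2$ for $w\in E$, and

$$p_2(Z^*+w)=c_2-\|Bw\|^2,\qquad w\in E .$$

Let $N=\ker B\subset E$ and $\Phi_0=\Phi\cap(Z^*+N)$. On $\Phi_0$ we have $p_2=c_2$ and $\nabla p_2\perp E$, and the maximum of $p_3$ there is $c_3$. Both $\nabla F(\alpha,V)$ and $\nabla p_2(V)$ are orthogonal to $N$. Consequently,

$$|(\nabla p_3(V),w)|\le C\alpha\|w\|,\qquad w\in N.\tag{8}$$

Put $\omega=B(V-Z^*)/\alpha$. Hoffman's bound gives $U\in\Phi_0$ with $\|V-U\|\le C\alpha\|\omega\|$. Since $F(\alpha,V)\ge F(\alpha,U)$ and $F-p_2$ has Lipschitz constant $O(\alpha)$,

$$\alpha^2\|\omega\|^2=p_2(U)-p_2(V)\le C\alpha\|V-U\|\le C\alpha^2\|\omega\| .$$

Thus $\omega$ is bounded and $V-U=O(\alpha)$.

Let $Z$ be a point of $S\cap\Phi_0$ nearest to $U$, and let $d=\|U-Z\|$. Then $d\le\|U-Z^*\|\to0$. Lemma 1, applied to $c_3-p_3$ on $\Phi_0$, gives

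$$p_3(U)\le c_3-\gamma d^3 .$$

The linear system $V'\in\Phi$, $B(V'-Z^*)=\alpha\omega$ is consistent, since $V$ solves it. Its residual at $Z$ is $O(\alpha)$. By Hoffman's bound it has a solution $Z+\alpha W$ with $W\in E$ bounded. The pair $(Z,W)$ is admissible, and $BW=\omega$.

The vector $V-U-\alpha W$ lies in $N$ and has length $O(\alpha)$. Using (8) and $\|V-Z\|=O(d+\alpha)$, we obtain

$$\begin{aligned}p_3(V)-p_3(U)&=(\nabla p_3(V),V-U)+O(\alpha^2)\\&=\alpha(\nabla p_3(V),W)+O(\alpha^2)\\&=\alpha(\nabla p_3(Z),W)+O(\alpha(d+\alpha)).\end{aligned}$$

Also $p_2(V)=c_2+\frac12\alpha^2(AW,W)$ and $p_4(V)=p_4(Z)+O(d+\alpha)$. Together these give

$$v(\alpha)\le c_2+c_3\alpha+J(Z,W)\alpha^2-\gamma\alpha d^3+C\alpha^2(d+\alpha).\tag{9}$$

We next show that $J$ attains its supremum. We have $Z\to Z^*$, and we may assume $W\to W'$. The pair $(Z^*,W')$ need not be admissible, so we correct it.

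Let $T$ be the cone generated by $\Phi-Z^*$. Its image $BT$ is polyhedral, hence closed, and contains every $\omega$. Thus $BW'=BW^*$ for some $W^*\in T$, and $(Z^*,W^*)$ is admissible. We have $W'-W^*\in N$, while $\nabla p_3(Z^*)\perp N$ by (8). Therefore

$$J(Z,W)\to J(Z^*,W')=J(Z^*,W^*).$$

Comparison of (7) with (9) now shows that no admissible pair has a value larger than $c_4=J(Z^*,W^*)$.

Apply (7) to $(Z^*,W^*)$, and use $J(Z,W)\le c_4$ in (9):

$$-C\alpha^3\le v(\alpha)-c_2-c_3\alpha-c_4\alpha^2\le-\gamma\alpha d^3+C\alpha^2(d+\alpha).$$

The outer terms give $d^3\le C\alpha(d+\alpha)$, whence $d=O(\alpha^{1/2})$. The middle term is then $O(\alpha^{5/2})$, and $\|V-Z\|=O(\alpha^{1/2})$. The lemma is proved.

**§ 3.** We reduce Theorem 1 to Lemma 2 by the usual localization and rescaling $^{(6-8)}$. Write $f_\alpha(Y)=f(X+\alpha g,Y)$ and $R_2=R_2(X,g)$.

**Proof of Theorem 1.** For $Y\in R_2$ and all $Y'\in\Omega$ near $Y$,

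$$f_0(Y')\le f_0(Y)-\gamma\|Y'-Y\|^2.\tag{10}$$

Otherwise there are $Y_k\to Y$ in $\Omega$ with $f_0(Y_k)-f_0(Y)>-\|Y_k-Y\|^2/k$, and we may assume that $(Y_k-Y)/\|Y_k-Y\|\to V\in M(Y)$. Since $(\nabla f_0(Y),Y_k-Y)\le0$, Taylor's formula gives first $V\in Q(X,Y)$ and then $(A(X,Y)V,V)\ge0$, contrary to (1). By (10), the compact set $R_2$ is finite.

Let $Y_\alpha\in R(X+\alpha g)$. Comparison with a point of $R_2$ gives

$$\varphi(X)+c_1\alpha-C\alpha^2\le f_\alpha(Y_\alpha)\le f_0(Y_\alpha)+\alpha(\partial f(X,Y_\alpha)/\partial X,g)+C\alpha^2 .$$

Since $f_0(Y_\alpha)\le\varphi(X)$, every limit point of $Y_\alpha$ as $\alpha\to0+$ belongs to $R_2$. If $Y_\alpha$ is near $Y\in R_2$, then by (10)

$$\gamma\|Y_\alpha-Y\|^2\le(f_\alpha-f_0)(Y_\alpha)-(f_\alpha-f_0)(Y)\le C\alpha\|Y_\alpha-Y\| .$$

Hence $Y_\alpha-Y=O(\alpha)$.

Moreover, $Y_\alpha-Y\in Q(X,Y)$ for all small $\alpha$. If this failed along a sequence, the face principle would give $(\nabla f_0(Y),Y_\alpha-Y)=0$ along a subsequence, a contradiction.

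Let $P_Y$ be the intersection of $Q(X,Y)$ with a large cube. Choose the cube so that its interior contains all the vectors $(Y_\alpha-Y)/\alpha$ for small $\alpha$, and all maximum points of $p_2(Y,\cdot)$ on $Q(X,Y)$. For small $\alpha$ we have $Y+\alpha P_Y\subset\Omega$, and so

$$\varphi(X+\alpha g)=\max_{Y\in R_2}\ \max_{V\in P_Y}f_\alpha(Y+\alpha V).\tag{11}$$

On $P_Y$ we have $p_1(Y,V)=c_1$. Since $f\in C^5$, Lemma 2 applies on $P_Y$ to

$$F(\alpha,V)=\alpha^{-2}\left[f_\alpha(Y+\alpha V)-\varphi(X)-\alpha p_1(Y,V)\right].$$

Each inner maximum in (11) therefore has an expansion of the form (5), with its own coefficients $c_2(Y),c_3(Y),c_4(Y)$. For small $\alpha$ the outer maximum can be attained only at those $Y$ for which this triple is lexicographically largest. The largest triple is the one defined by (2)–(4). This proves (5) and the attainment of (4). The assertion about $R(X+\alpha g)$ follows from the last part of Lemma 2. The theorem is proved.

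Now let the set depend on the parameter:

$$\Omega(X)=\{Y\mid h_i(X,Y)\le0\ (i\in I),\ \ h_i(X,Y)=0\ (i\in I_0)\},\qquad\varphi(X)=\max_{Y\in\Omega(X)}f(X,Y).$$

Here $I$ and $I_0$ are finite, and $f,h_i\in C^5(E_n\times E_m)$. We assume that $\Omega(X)\ne\varnothing$ and that the sets $\Omega(X')$ lie in a fixed ball for $X'$ near $X$. In the definition of $Q(X,Y)$, the cone $M(Y)$ is now the tangent cone to $\Omega(X)$.

**Theorem 2.** *Suppose that at each $Y\in R(X)$ the gradients in $Y$ of the active constraints are linearly independent. Suppose also that the Hessian in $Y$ of the Lagrange function $f-\sum\lambda_ih_i$, formed with the unique multipliers, is negative on $Q(X,Y)\setminus\{0\}$. Then, for every $g$, $\varphi(X+\alpha g)$ differs from a polynomial of degree at most four by $O(\alpha^{9/2})$.*

**Proof.** Near $Y\in R(X)$, complete the active $h_i$ by affine functions of $Y$ to a system of local coordinates centred at $Y$. These coordinates and their inverse are of class $C^5$ jointly with the parameter. In them the feasible set is a fixed polyhedral cone.

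By the chain rule, the Hessian of $f$ in the new coordinates corresponds to that of the Lagrange function, so (1) holds. By the argument for (10), the origin is the only maximum point on the intersection of this cone with a small cube. Thus $R(X)$ is finite, and Theorem 1 applies to each of the resulting local problems.

By compactness, for small $\alpha$ all maximum points lie in these coordinate neighbourhoods. So $\varphi(X+\alpha g)$ is the largest of finitely many functions of the form (5), and has that form itself. The theorem is proved.

**§ 4.** We return to a fixed polytope and ask when the derivatives can run out. Let $Q$ be a polyhedral cone, and let $A$ be a symmetric matrix with $(AV,V)<0$ on $Q\setminus\{0\}$. Call the pair $(Q,A)$ *singular* if $A$ is negative semidefinite, but not negative definite, on the linear hull of some face of $Q$. The face may be $Q$ itself.

**Theorem 3.** *a) Under the conditions of Theorem 1, let $f\in C^\infty$, and let none of the pairs $(Q(X,Y),A(X,Y))$, $Y\in R_2(X,g)$, be singular. Then $\varphi$ has derivatives of all orders in the direction $g$.*

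*b) For every singular pair $(Q,A)$ there are a polytope $\Omega$ and a polynomial $f$ on $E_1\times E_m$ such that $R(0)=\{0\}$, $Q(0,0)=Q$, $A(0,0)=A$, and $\varphi(\alpha)=c\alpha^2+2\alpha^{9/2}$ for some constant $c$ and all small $\alpha\ge0$.*

**Proof.** a) For small $\alpha$, each maximum point lies near some $Y\in R_2$ and in the relative interior of a face $\Phi\ni Y$ of $\Omega$. There are finitely many pairs $(Y,\Phi)$. By the face principle, once $\alpha$ is small enough, only those pairs occur for which $f_0$ has zero gradient and negative semidefinite Hessian along $\Phi$ at $Y$.

For such a pair, the cone generated by $\Phi-Y$ is a face of $M(Y)$ contained in $Q(X,Y)$. It is therefore a face of $Q(X,Y)$, and the Hessian is negative definite along $\Phi$. By the implicit function theorem, the restriction of $f_\alpha$ to the affine hull of $\Phi$ has a unique critical point near $Y$, depending smoothly on $\alpha$.

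Thus the continuous function $\varphi(X+\alpha g)$ coincides, for each small $\alpha$, with one of finitely many $C^\infty$ functions of $\alpha$. Group these functions by their Taylor series at zero. On a short interval $(0,\alpha_0)$, functions from different groups never take equal values. The interval is connected, so only one group is used. Its Taylor series is the required expansion.

b) Let $\Phi$ be a face that makes the pair singular. Let $N\ne\{0\}$ be the null space of the form $(AV,V)$ on the linear hull of $\Phi$. Choose $V_0$ in the relative interior of $\Phi$ and a nonzero $e\in N$.

The polyhedron $S=\Phi\cap(V_0+N)$ is bounded, because $\Phi\cap N=\{0\}$. It contains a segment parallel to $e$. Put $a=\min_{V\in S}(e,V)$. Let $\nu$ be a linear function that is nonnegative on $Q$ and vanishes there exactly on $\Phi$. With $\ell=(e,Y)-aX$ and a parameter $t\ge0$, define

$$f(X,Y)=\tfrac12(AY,Y)-X\left[(AV_0,Y)+t\nu(Y)\right]-\ell^3+3X^3\ell .$$

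Let $\Omega$ be the intersection of $Q$ with a cube centred at the origin, so small that $f(0,Y)\le-\gamma\|Y\|^2$ on $\Omega$. Then $R(0)$, $Q(0,0)$ and $A(0,0)$ are as stated. For $0\le\alpha\le1$,

$$f(\alpha,Y)-f(\alpha,0)\le-\gamma\|Y\|^2+C\alpha\|Y\|,$$

with constants independent of $t$, since $\nu\ge0$. So the maximum points have the form $\alpha V$ with $\|V\|\le r$, where $r$ is independent of $t$.

Put $\lambda=(e,V)-a$ and $c=-\frac12(AV_0,V_0)$. Then

$$f(\alpha,\alpha V)=\alpha^2p(V)-\alpha^3\lambda^3+3\alpha^4\lambda,\qquad p(V)=c+\tfrac12(A(V-V_0),V-V_0)-t\nu(V).$$

Let $V\in Q$, $\|V\|\le r$, and let $V'$ be the projection of $V$ onto $\Phi$. Hoffman's bound gives both $\|V-V'\|\le C\nu(V)$ and

$$\tfrac12(A(V'-V_0),V'-V_0)\le-\gamma\operatorname{dist}(V',S)^2 .$$

Hence $p(V)\le c-\gamma\operatorname{dist}(V',S)^2-(t-C)\nu(V)$. Fixing a large $t$, we get

$$p(V)\le c-\gamma\operatorname{dist}(V,S)^2 .$$

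If $\lambda<0$, then $|\lambda|\le\|e\|\operatorname{dist}(V,S)$, and so $f(\alpha,\alpha V)\le c\alpha^2$ for small $\alpha$. If $\lambda\ge0$, then $f(\alpha,\alpha V)\le c\alpha^2+2\alpha^{9/2}$. Equality holds at a point of $S$ with $\lambda=\alpha^{1/2}$, and such a point exists for small $\alpha$. The theorem is proved.

**Remark 3.** When $Q$ is the nonnegative orthant, singularity means that some principal submatrix of $A$ is negative semidefinite with zero determinant. The hypothesis of part a) is weaker than the strong second-order condition of $^{(5)}$. For example, it admits the indefinite form $-v_1^2-4v_1v_2-v_2^2$ on the quadrant.

It remains to find all the powers at which the expansion can break off.

**Theorem 4.** *Under the conditions of Theorem 1, let $f\in C^\infty$. Then either $\varphi$ has derivatives of all orders in the direction $g$, or*

$$\varphi(X+\alpha g)=\pi(\alpha)+\varkappa\alpha^\rho+o(\alpha^\rho),$$

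*where $\pi$ is a polynomial, $\varkappa\ne0$, and $\rho\ge9/2$ is rational and not an integer. Every such $\rho$ occurs for some polynomial $f$ on a cube of suitable dimension.*

**Proof.** In (11), replace $f_\alpha(Y+\alpha V)$ by its Taylor polynomial of degree $k$ in $\alpha$. The value changes by $O(\alpha^{k+1})$ and becomes a bounded semialgebraic function of $\alpha$. For small $\alpha>0$ such a function is the sum of a Puiseux series $^{(14)}$.

If, for some $k$, this series contains a fractional exponent below $k+1$, the least such exponent is $\rho$, and $\rho\ge9/2$ by Theorem 1. Otherwise derivatives of all orders exist.

Example (6) gives $\rho=9/2$. A rational $\rho>9/2$ can be written as $j+4+\theta$, with an integer $j\ge0$ and $1/2<\theta\le3/2$. Define $\tau$ by $\theta=\tau/(2\tau-3)$. Then $\tau>2$, so $\tau=2b/a$ with integers $1\le a<b$.

Let $Y=(y_0,y,z_1,\dots,z_b)\in[0,1]^{b+2}$, and let $\sigma$ be the sum of all the coordinates. Put

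$$f=2X\sigma-\sigma^2+X^jG,\qquad G=-y^3+3X^2z_ay-X^2z_b^2-\sum_{i=1}^{b-1}(Xz_{i+1}-z_1z_i)^2 .$$

Then $R(0)=\{0\}$ and (1) holds, so the maximum points for $X=\alpha$ are $O(\alpha)$. Substituting $y=\alpha\eta$ and $z_i=\alpha s_i$, we find

$$G=-\alpha^3\eta^3+3\alpha^4s_a\eta-\alpha^4H(s)\le\alpha^4\left(2\alpha^{1/2}s_a^{3/2}-H(s)\right),$$

where $H(s)=s_b^2+\sum_{i<b}(s_{i+1}-s_1s_i)^2$. Equality holds for $\eta=(\alpha s_a)^{1/2}$.

For bounded $s\ge0$, induction on $i$ gives $|s_i-s_1^i|\le CH^{1/2}$. Hence $s_1^b\le CH^{1/2}$ and $s_a\le CH^{1/\tau}$, that is, $H\ge\gamma s_a^\tau$. Maximizing over $s_a$ yields $G\le C\alpha^{4+\theta}$. Since $2\alpha\sigma-\sigma^2\le\alpha^2$, we get $\varphi(\alpha)\le\alpha^2+C\alpha^\rho$.

Conversely, take $u=\alpha^{1/(2\tau-3)}$, $s_i=u^{i/a}$ and $\eta=(\alpha u)^{1/2}$. Then $G=\alpha^{4+\theta}$. As $s$ and $\eta$ tend to zero, we can choose $y_0\in[0,1]$ so that $\sigma=\alpha$. Thus, for small $\alpha$,

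$$\alpha^\rho\le\varphi(\alpha)-\alpha^2\le C\alpha^\rho ,$$

and the first fractional exponent is $\rho$. The theorem is proved.
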